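\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Haus}{Haus}

\title{Optimal tracking of the nearest fixed point of\\ time-dependent nonexpansive operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
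We study how accurately the nearest fixed point of a nonexpansive operator can be followed when the operator and the anchor change with time and each operator is evaluated only once. The operators share a concave error bound, and the variation of the data is limited by arbitrary concave moduli. In an infinite-dimensional Hilbert space, we determine the smallest worst-case error of all deterministic and randomized methods, up to universal constants. It is attained by discretizing a new Tikhonov-like system whose anchor is partly driven by the trajectory. This system keeps the domain invariant and has no term in which the perturbation is divided by the regularization parameter. For H\"older error bounds and bounded fluctuations of the operator, the usual Tikhonov system has a strictly worse exponent, whichever constant parameter is chosen. As an application, we obtain a method that converges strongly whenever the data converge uniformly and share a known error bound, with no condition on the speed of their convergence.
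\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space, let $D\subset\HH$ be nonempty, closed and convex, and let $T_t\colon D\to D$, $t\ge0$, be nonexpansive operators. P\'erez-Aros and Vilches \cite{PV} introduced the system
\begin{equation}\label{PVsys}
-\dot x(t)=x(t)-T_tx(t)+\varepsilon(t)\,(x(t)-y_t),\qquad x(0)\in D,
\end{equation}
with anchor $y_t\in D$. It belongs to the line of Tikhonov-regularized flows studied in \cite{AC,CPS,BGMS,BN}. They proved that its trajectories stay in $D$. They also proved strong convergence to $\proj_{\Fix T}(y)$ when $\varepsilon(t)$ vanishes slowly and $(T_t,y_t)$ approaches a limit $(T,y)$ faster than $\varepsilon(t)$. Their reasons for allowing time-dependent data were speed and stability. This raises the question answered here: how much speed and stability can any method have, and does \eqref{PVsys} provide them?

We do not require the data to converge. The point to be followed is
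\[
p_t:=\proj_{S_t}(y_t),\qquad S_t:=\Fix T_t .
\]
We suppose that $\|y_t-p_t\|\le R$ and that, for all $x\in D$ and all times $t,s$,
\[
d_{S_t}(x)\le\omega(\|x-T_tx\|),\qquad \|T_tx-T_sx\|\le\Omega(|t-s|),\qquad \|y_t-y_s\|\le\Theta(|t-s|).
\]
The three functions are concave, and we normalize $\omega(r)\ge5r$ (see Assumption~\ref{A}). For a constant $\varepsilon$, the usual comparison with the Tikhonov path, as in \cite{PV}, bounds the asymptotic error of \eqref{PVsys} by
\begin{equation}\label{classical}
\sqrt{R\,\omega(R\varepsilon)}+\frac{\Omega(1/\varepsilon)}{\varepsilon}+\Theta(1/\varepsilon)
\end{equation}
(see Remark~\ref{rem:classical}). In the middle term, the perturbation is amplified by $1/\varepsilon$.

We replace \eqref{PVsys} by
\begin{equation}\label{newsys}
\left\{
\begin{aligned}
-\dot x(t)&=x(t)-T_tx(t)+\beta\,(x(t)-w(t))+\varepsilon\,(x(t)-y_t),\\
-\dot w(t)&=\beta\,(w(t)-x(t))+\varepsilon\,(w(t)-y_t).
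\end{aligned}
\right.
\end{equation}
The first equation still has the form \eqref{PVsys}, but its anchor $(\beta w+\varepsilon y_t)/(\beta+\varepsilon)$ now reacts to the trajectory. Our results are expressed through the function
\begin{equation}\label{E}
E(\tau):=\sqrt{R\,\omega\Big(\frac R\tau+\Omega(\tau)\Big)}+\Theta(\tau),\qquad\tau>0 .
\end{equation}

First, for continuous data and every $\tau$, an explicit choice of $\varepsilon$ and $\beta$ gives \eqref{newsys} an asymptotic error of at most a universal multiple of $E(\tau)$ (Theorem~\ref{thm:flow}). Thus the amplified term disappears.

Second, and this is the main result, no method does better. Suppose that $\HH$ is infinite-dimensional, that $D=\HH$, and that each of $T_1,\dots,T_N$ may be evaluated at one point. Then the smallest worst-case error at time $N$, over all randomized methods, lies between two universal multiples of
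\[
\min\Big\{R,\ \min_{1\le n\le N}E(n)\Big\},
\]
and a discretization of \eqref{newsys} attains it (Theorem~\ref{thm:main}). For $R=1$, $\omega(r)=\kappa r$, large $N$ and small $\delta,\nu$, the orders are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Variation of the data & Estimate \eqref{classical}, best $\varepsilon$ & Optimal error\\
\hline
$\Omega\equiv\delta$, $\Theta=0$ & $(\kappa\delta)^{1/3}$ & $(\kappa\delta)^{1/2}$\\
$\Omega(\tau)=\nu\tau$, $\Theta=0$ & $(\kappa^2\nu)^{1/5}$ & $(\kappa^2\nu)^{1/4}$\\
$\Omega=0$, $\Theta(\tau)=\nu\tau$ & $(\kappa\nu)^{1/3}$ & $(\kappa\nu)^{1/3}$\\
\hline
\end{tabular}
\end{center}

Third, a finer analysis of \eqref{PVsys} could not give the same result. Let $\omega(r)=5r+r^\gamma$ with $0<\gamma<1$, and let $\Omega\equiv\delta$ be small. The optimal error has order $\delta^{\gamma/2}$. For every constant $\varepsilon$, the worst-case error of \eqref{PVsys} has order at least $\delta^{\gamma/(2+\gamma-\gamma^2)}$ (Theorem~\ref{thm:fail}).

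We now describe the closest earlier work. For a single operator, the optimal decay of the residual is known and is achieved by Halpern's iteration \cite{Halpern,Lieder,PR}. Upper bounds on the distance to the nearest solution, under H\"older error bounds or \L ojasiewicz inequalities, appear in \cite{BBGS,KWD}. The intractability results of \cite{ZCXZ} for simple bilevel problems explain why an assumption of this kind is made. Time-varying averaged operators are studied in \cite{Simonetto}, and upper and lower bounds for drifting affine stochastic problems are given in \cite{Khodadadian}. Nearest to our question is \cite{BAG}, where a selected equilibrium is tracked by restarted hybrid steepest descent and the error is bounded from above. We know of no published result that determines the optimal error for tracking the nearest fixed point.

Some of our tools are borrowed. Coupling the state to an auxiliary copy is a known way to damp saddle flows \cite{HL,YM}. Revealing one hidden direction per evaluation is the standard route to oracle lower bounds \cite{NY,WS}, and Section~\ref{sec:app} uses Lepskii's selection rule \cite{Lepskii}. The ingredients specific to this paper are Lemma~\ref{lem:V}, which shows that a change of operator has only a second-order effect on a suitable Lyapunov function, and Lemma~\ref{lem:hard}, in which a small change of the data activates a hard problem that could not be explored beforehand.

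Section~\ref{sec:prel} contains the assumptions and two lemmas. Section~\ref{sec:up} analyzes \eqref{newsys} and its discretization, and Section~\ref{sec:low} proves their optimality. Section~\ref{sec:fail} treats \eqref{PVsys}. Applications and closing remarks follow.

\section{Notation and preliminaries}\label{sec:prel}

The letters $c,C$ denote positive universal constants that may change from line to line. We write $a_+=\max\{a,0\}$ and $\|T-T'\|_D=\sup_{x\in D}\|Tx-T'x\|$. The distance to a nonempty closed convex set $S$ is $d_S$. If $p=\proj_S(y)$, then
\begin{equation}\label{proj}
\langle y-p,u-p\rangle\le\langle y-p,u-\proj_S(u)\rangle\le\|y-p\|\,d_S(u)\qquad\text{for all }u\in\HH .
\end{equation}
We use the following standard facts \cite{BC}. An operator $T$ is nonexpansive if and only if $G=I-T$ is $\frac12$-cocoercive, that is, $\langle Gx-Gx',x-x'\rangle\ge\frac12\|Gx-Gx'\|^2$. If $T\colon D\to D$ is nonexpansive, then $\Fix T$ is closed and convex. For $w\in D$ and $0<\beta<1$, the equation $z=(1-\beta)Tz+\beta w$ has a unique solution $z\in D$, and $w\mapsto z$ is nonexpansive.

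A \emph{modulus} is a concave function $f\colon\RR_+\to\RR_+$. It is nondecreasing and satisfies
\begin{equation}\label{concave}
\min\{1,\lambda\}f(s)\le f(\lambda s)\le\max\{1,\lambda\}f(s)\qquad(\lambda,s\ge0).
\end{equation}
Constant moduli are allowed. Throughout, we fix $R>0$ and three moduli $\omega,\Omega,\Theta$, where $\omega$ is continuous, $\omega(0)=0$ and $\omega(r)\ge5r$. We abbreviate
\[
\psi(n):=\sqrt{R\,\omega(R/n)} .
\]

\begin{definition}
An operator $T\colon D\to D$ is \emph{$\omega$-regular} if it is nonexpansive, has a fixed point, and satisfies $d_{\Fix T}(x)\le\omega(\|x-Tx\|)$ for all $x\in D$.
\end{definition}

The normalization $\omega(r)\ge5r$ is mild. Since $\|x-Tx\|\le2d_{\Fix T}(x)$, every error bound is at least $r/2$ at each value $r$ taken by the residual. Adding $5r$ multiplies it there by at most $11$.

\begin{assumption}\label{A}
For all times $t,s$, which range over $\RR_+$ or over a set of integers:
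\begin{enumerate}[label=(\alph*)]
\item $T_t$ is $\omega$-regular, $y_t\in D$ and $d_{\Fix T_t}(y_t)\le R$;
\item $\|T_t-T_s\|_D\le\Omega(|t-s|)$ and $\|y_t-y_s\|\le\Theta(|t-s|)$.
\end{enumerate}
\end{assumption}

A perturbation of size $\delta$ is usually charged $2\delta\|x-p\|$ in estimates of $\|x-p\|^2$. The next lemma replaces the factor $\|x-p\|$ by distances to the fixed point sets, which can be much smaller.

\begin{lemma}\label{lem:V}
Let $T,T'\colon D\to D$ be nonexpansive, with nonempty fixed point sets $S,S'$ and $\|T'-T\|_D\le\delta$. Let $p=\proj_S(y)$ with $\|y-p\|\le R$, and define the convex function
\[
V(x):=\|x-p\|^2+d_S(x)^2 .
\]
Then, for $x\in D$ and $\varepsilon\in[0,1]$,
\begin{align}
V(T'x)&\le V(x)+4\delta\,\big(d_S(x)+d_{S'}(p)+\delta\big),\label{V1}\\
V(\varepsilon y+(1-\varepsilon)x)&\le(1-\varepsilon)^2V(x)+4\varepsilon R\,d_S(x)+2\varepsilon^2R^2 .\label{V2}
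\end{align}
\end{lemma}

\begin{proof}
Let $s=\proj_S(x)$, $q=(p+s)/2\in S$, $p'=\proj_{S'}(p)$ and $g=q-T'q$. Then $\|g\|\le\delta$, and $\langle g,q-p'\rangle\ge0$ because $I-T'$ is monotone. Since $s-q=q-p$, we have
\[
T'x-q=(T'x-s)+(q-p')+(p'-p).
\]
Also $\|T'x-s\|\le\|Tx-s\|+\delta\le d_S(x)+\delta$. Hence
\[
\langle g,T'x-q\rangle\ge-\delta\,\big(d_S(x)+\delta+d_{S'}(p)\big).
\]
On the other hand,
\[
\|x-q\|^2\ge\|T'x-T'q\|^2\ge\|T'x-q\|^2+2\langle g,T'x-q\rangle .
\]
For every $u$ we have $V(u)\le\|u-p\|^2+\|u-s\|^2=2\|u-q\|^2+\frac12\|p-s\|^2$, with equality at $u=x$. Thus $V(T'x)-V(x)\le2\|T'x-q\|^2-2\|x-q\|^2$, and \eqref{V1} follows.

For \eqref{V2}, expand the first term of $V$ and use \eqref{proj}. For the second term, square the inequality $d_S(\varepsilon y+(1-\varepsilon)x)\le\varepsilon R+(1-\varepsilon)d_S(x)$.
\end{proof}

To use Lemma~\ref{lem:V}, we must keep the trajectory close to $S$. This is the role of the second variable. Give $\HH\times\HH$ its Hilbert norm, and write $\bx=(x,w)$, $\by=(y,y)$, $\bp=(p,p)$ and $\bS=\{(s,s):s\in S\}$. For $0<\beta\le\frac12$, define
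\begin{equation}\label{lift}
\bT(x,w):=\big((1-\beta)Tx+\beta w,\ \beta Tx+(1-\beta)w\big).
\end{equation}
The identity
\begin{equation}\label{mix}
\|(1-\beta)a+\beta b\|^2+\|\beta a+(1-\beta)b\|^2=\|a\|^2+\|b\|^2-2\beta(1-\beta)\|a-b\|^2
\end{equation}
shows that $\bT$ is a nonexpansive self-map of $D\times D$ and that $\|\bT'\bx-\bT\bx\|\le\|T'-T\|_D$. Moreover, $\bT$ fixes $\bS$, so it does not increase $d_{\bS}$.

\begin{lemma}\label{lem:damp}
Let $T\colon D\to D$ be nonexpansive with $S=\Fix T\ne\emptyset$. Suppose that $d_S(x)\le h+\|x-Tx\|/\beta$ on $D$. Then, for $\bx\in D\times D$ and $m\ge1$,
\[
d_{\bS}(\bT^m\bx)\le\frac{8}{\sqrt{\beta m}}\,d_{\bS}(\bx)+\sqrt2\,h .
\]
\end{lemma}

\begin{proof}
Write $(x_k,w_k)=\bT^k\bx$ and $d=d_{\bS}(\bx)=\|\bx-(q,q)\|$ with $q\in S$. Let $z_k$ solve $z_k=(1-\beta)Tz_k+\beta w_k$, and put
\[
a_k=\|Tx_k-w_k\|,\qquad b_k=\|x_k-z_k\| .
\]
By \eqref{mix}, the squared distance to $(q,q)$ decreases by at least $\beta a_k^2$ at step $k$. Hence $\beta\sum_ka_k^2\le d^2$.

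Next, $\|x_{k+1}-z_k\|\le(1-\beta)b_k$ and $\|z_{k+1}-z_k\|\le\|w_{k+1}-w_k\|=\beta a_k$. By convexity of the square, $b_{k+1}^2\le(1-\beta)b_k^2+\beta a_k^2$. Since $b_0\le\|x_0-q\|+\|w_0-q\|\le\sqrt2\,d$, summation gives $\beta\sum_kb_k^2\le3d^2$. Consequently, some $k<m$ satisfies $(a_k+b_k)^2\le8d^2/(\beta m)$.

For this $k$, let $s=\proj_S(z_k)$. Since $\|z_k-Tz_k\|=\beta\|w_k-Tz_k\|\le\beta(a_k+b_k)$, we get $\|z_k-s\|\le h+a_k+b_k$. Therefore
\[
\|x_k-s\|\le h+a_k+2b_k,\qquad\|w_k-s\|\le a_k+\|x_k-s\| .
\]
Thus $d_{\bS}(\bT^m\bx)\le d_{\bS}(\bT^k\bx)\le\sqrt2\,(h+2(a_k+b_k))$, which gives the claim.
\end{proof}

\section{Tikhonov-like regularization with a feedback anchor}\label{sec:up}

We begin in discrete time. Given an integer $n\ge1$, set
\begin{equation}\label{param}
\beta=\frac{R/n}{\omega(R/n)}\le\frac15,\qquad n_k=\min\{k,n\},\qquad\varepsilon_k=\frac1{n_k}.
\end{equation}
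With $\bT_k$ built from $T_k$ as in \eqref{lift}, consider the scheme
\begin{equation}\label{scheme}
\bx_1=\by_1,\qquad\bx_k=\varepsilon_k\by_k+(1-\varepsilon_k)\bT_k\bx_{k-1}\quad(k\ge2).
\end{equation}
It evaluates each $T_k$ at most once and forms only convex combinations, so it never leaves $D\times D$.

\begin{proposition}\label{prop:up}
There is a universal constant $C_0$ with the following property. Let $N\ge n$ and $\ell_k=1+(N-k)/n$. Let $T,T_1,\dots,T_N$ be $\omega$-regular, let $y,y_1,\dots,y_N\in D$, and put $p=\proj_{\Fix T}(y)$. Suppose that $\|y-p\|\le R$ and that, for some $\vartheta\ge0$,
\[
\|T_k-T\|_D\le\ell_k\frac Rn,\qquad\|y_k-y\|\le\ell_k\vartheta\qquad(1\le k\le N).
\]
Then the scheme \eqref{scheme} satisfies $\|\bx_N-\bp\|\le C_0(\psi(n)+\vartheta)$.
\end{proposition}

\begin{proof}
Let $S=\Fix T$, $h=\omega(R/n)$, $\delta_k=\|T_k-T\|_D$ and $\phi_k=R\ell_k/n_k$. The sequence $(\phi_k)$ is nonincreasing, and $\phi_{k-1}\le4\phi_k$. Since $d_{\Fix T_k}(p)\le\omega(\delta_k)\le\ell_kh$, we have
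\begin{equation}\label{small}
\delta_k\le\phi_k,\qquad\varepsilon_kR\le\phi_k,\qquad h\le\phi_k/\beta,\qquad d_{\Fix T_k}(p)\le\phi_k/\beta .
\end{equation}
We also use
\begin{equation}\label{pi}
\pi_k:=\prod_{j=k+1}^N(1-\varepsilon_j)=\frac{n_k}{n}\Big(1-\frac1n\Big)^{N-\max\{k,n\}}\le\frac{n_k}{n}\,e^{2-\ell_k}.
\end{equation}
The numbers $\ell_k\ge1$ form an arithmetic progression of step $1/n$. Hence $\sum_k\ell_ke^{-\ell_k}$ and $\sum_k\ell_k^2e^{-2\ell_k}$ are at most $Cn$.

\emph{Step 1: the anchor.} Each $\bT_k$ is nonexpansive. Replacing all $y_k$ by $y$ therefore moves $\bx_N$ by at most $\sqrt2\sum_k\varepsilon_k\pi_k\ell_k\vartheta\le C\vartheta$. From now on, let $y_k=y$.

\emph{Step 2: a rough bound.} We claim that $\|\bx_k-\bp\|\le R(\ell_k+3)$. This holds for $k=1$. If it holds for $k-1$, then $\ell_{k-1}\le\ell_k+\varepsilon_k$ and $\delta_k\le\varepsilon_kR\ell_k$ give
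\[
\|\bx_k-\bp\|\le(1-\varepsilon_k)R(\ell_k+3)+\varepsilon_kR(\sqrt2+1+\ell_k)\le R(\ell_k+3).
\]
It follows that, for $k\ge2$,
\begin{equation}\label{dev}
\|\bx_k-\bT\bx_{k-1}\|\le\varepsilon_k\|\by-\bT\bx_{k-1}\|+\delta_k\le\varepsilon_kR(\sqrt2+4+2\ell_k)\le8\phi_k .
\end{equation}

\emph{Step 3: the distance to $\bS$.} Let $m=\lceil1024/\beta\rceil$ and $d_k=d_{\bS}(\bx_k)$. We prove by induction that
\begin{equation}\label{dk}
d_k\le34\,m\,\phi_k .
\end{equation}
If $n_k<3m$, Step 2 gives $d_k\le4R\ell_k\le12m\phi_k$. If $n_k\ge3m$, then $\ell_{k-m}\le\frac43\ell_k$ and $n_{k-m}\ge\frac23n_k$, so $\phi_{k-m}\le2\phi_k$. By \eqref{dev}, $\|\bx_k-\bT^m\bx_{k-m}\|\le16m\phi_k$. Lemma~\ref{lem:damp} applies, because $\omega(r)\le h+r/\beta$ by \eqref{concave}. Thus
\[
d_k\le\tfrac14d_{k-m}+\sqrt2\,h+16m\phi_k\le(17+1+16)\,m\phi_k .
\]

\emph{Step 4: the distance to $\bp$.} Let $\bV(x,w)=V(x)+V(w)$, with $V$ from Lemma~\ref{lem:V}. Convexity of $V$, together with \eqref{V1}, \eqref{small} and \eqref{dk}, gives
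\[
\bV(\bT_k\bx_{k-1})\le V(T_kx_{k-1})+V(w_{k-1})\le\bV(\bx_{k-1})+C\phi_k^2/\beta .
\]
Both components of $\bT_k\bx_{k-1}$ lie within $d_{k-1}+\delta_k\le C\phi_k/\beta$ of $S$. Hence \eqref{V2} yields
\[
\bV(\bx_k)\le(1-\varepsilon_k)^2\,\bV(\bx_{k-1})+C\phi_k^2/\beta .
\]
Finally, $\bV(\bx_1)\le4R^2\le4\phi_1^2$. By \eqref{pi},
\[
\|\bx_N-\bp\|^2\le\frac C\beta\sum_{k=1}^N\pi_k^2\phi_k^2\le\frac{CR^2}{\beta n^2}\sum_{k=1}^N\ell_k^2e^{-2\ell_k}\le\frac{CR^2}{\beta n}=C\psi(n)^2 .\qedhere
\]
\end{proof}

Since $C_0$ does not depend on $\omega$, the estimate survives the passage to continuous time.

\begin{theorem}\label{thm:flow}
Let Assumption~\ref{A} hold on $\RR_+$, and let $t\mapsto y_t$ and $t\mapsto T_tx$ be continuous for every $x\in D$. Fix $\tau>0$ and set
\[
\varepsilon=\frac1\tau+\frac{\Omega(\tau)}R,\qquad\beta=\frac{R\varepsilon}{\omega(R\varepsilon)} .
\]
For each $\bx(0)\in D\times D$, the system \eqref{newsys} has a unique solution $\bx=(x,w)\colon\RR_+\to D\times D$. It satisfies
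\[
\|x(t)-p_t\|\le e^{-\varepsilon t}\|\bx(0)-\bp_0\|+2C_0E(\tau)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
With $\Lambda=1+\beta+\varepsilon$, the system reads $-\dot\bx=\Lambda(\bx-\mathbf N_t\bx)$, where
\[
\mathbf N_t(x,w)=\Lambda^{-1}\big((T_tx,w)+\beta(w,x)+\varepsilon\by_t\big)
\]
is a nonexpansive self-map of $D\times D$. By \cite[Proposition~4]{PV}, after rescaling time, such a system has a unique global solution, and this solution stays in $D\times D$. It is $C^1$ because the data are continuous.

Fix $t>0$ and an integer $n\ge1/\varepsilon$. Put $\eta=1/(n\varepsilon)\le1$ and $N=\lceil t/\eta\rceil$. For $1-n\le k\le N$, define
\[
t_k=\min\{(k\eta)_+,t\},\qquad T^\eta_k=(1-\eta)I+\eta T_{t_k}.
\]
These operators are $\omega_\eta$-regular for $\omega_\eta(r)=\omega(r/\eta)$, and $\omega_\eta(R/n)=\omega(R\varepsilon)$. Thus the coupling parameter \eqref{param} for $\omega_\eta$ equals $\eta\beta$. Since $1/\varepsilon\le\tau$, we have $\Omega(1/\varepsilon)\le R\varepsilon$, and \eqref{concave} gives
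\[
\|T^\eta_k-T^\eta_l\|_D\le\Big(1+\frac{|k-l|}n\Big)\frac Rn,\qquad\|y_{t_k}-y_{t_l}\|\le\Big(1+\frac{|k-l|}n\Big)\Theta(\tau).
\]
Run \eqref{scheme} on these data, with its first step at the index $1-n$, and call the result $(\bar\bx_k)$. By Proposition~\ref{prop:up}, both $\|\bar\bx_0-\bp_0\|$ and $\|\bar\bx_N-\bp_t\|$ are at most $C_0E(\tau)$.

For $k\ge1$, the update is the map $\Psi_k(\bx)=\eta\varepsilon\,\by_{t_k}+(1-\eta\varepsilon)\bT^\eta_k\bx$, which is $(1-\eta\varepsilon)$-Lipschitz. Expanding in $\eta$ shows that the solution of \eqref{newsys} satisfies $\bx(k\eta)=\Psi_k(\bx((k-1)\eta))+o(\eta)$, uniformly for $1\le k\le N$. Hence
\[
\|\bx(N\eta)-\bar\bx_N\|\le e^{-\varepsilon t}\|\bx(0)-\bar\bx_0\|+N\,o(\eta).
\]
Apply the triangle inequality and let $n\to\infty$.
\end{proof}

\section{Optimality}\label{sec:low}

A \emph{method} with horizon $N$ works in rounds. In round $k=1,\dots,N$, it is told $y_k$, chooses a point of $D$, and receives the value of $T_k$ at that point. After round $N$, it returns a point $\hat x$. Each choice is a measurable function of the preceding information and of a random seed. The method may depend on $N,D,R,\omega,\Omega,\Theta$. There is no restriction on its memory, and its points need not lie in the span of earlier answers. Put
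\[
\mathcal E_N:=\inf_{\text{methods}}\ \sup_{\text{data}}\ \mathbb E\,\|\hat x-p_N\|,\qquad\Phi_N:=\min\Big\{R,\ \min_{n=1,\dots,N}E(n)\Big\},
\]
where the supremum runs over all $(T_k,y_k)_{k=1}^N$ that satisfy Assumption~\ref{A}.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that, for every $N\ge1$:
\begin{enumerate}[label=(\roman*)]
\item $\mathcal E_N\le C\,\Phi_N$ for every $D$. This bound is attained by the scheme \eqref{scheme} if $\Phi_N<R$, and by $\hat x=y_N$ otherwise.
\item $\mathcal E_N\ge c\,\Phi_N$ if $\HH$ is infinite-dimensional and $D=\HH$.
\end{enumerate}
\end{theorem}

The lower bound has to overcome two difficulties. The method has had up to $N$ rounds to study the operators. In addition, the operators may change so slowly that there is no time to bring in a new hard problem. We therefore include the hard problem from the start, and arrange that it acts only at points with a sufficiently large component along an unknown direction $v_0$. The change of the data then only needs to push the solution along $v_0$.

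Fix an integer $n\ge1$ and set
\[
\rho=\frac R4,\quad M=2n,\quad r=\frac{\rho}{2M},\quad h=\min\{\rho,\ \omega(r)-r\},\quad\sigma=\sqrt{\frac{2r}h},\quad\mu=\sqrt{\frac h\rho},\quad L=\sqrt{\rho h}.
\]
Then $4r\le h\le\rho$, so $\sigma^2\le\frac12$ and $\mu\le1$. Moreover,
\begin{equation}\label{rel}
\mu L=h,\qquad\mu\rho=L,\qquad M\sigma^2h=\rho,\qquad M\sigma^2h^2=L^2 .
\end{equation}
Since $r=R/(16n)$, we have $\omega(r)-r\ge\frac45\omega(r)\ge\frac1{20}\omega(R/n)$. Therefore
\begin{equation}\label{L}
\tfrac19\min\{R,\psi(n)\}\le L\le\tfrac12\psi(n).
\end{equation}

Let $v,v_0,\dots,v_M$ be orthonormal, with coordinates $z=\langle x,v\rangle$ and $u_j=\langle x,v_j\rangle$. Let
\[
Q=\{x\in\HH:\ z\ge0,\ \ 0\le u_0\le L,\ \ u_j\ge0\text{ for }1\le j\le M\}.
\]
Starting from $m_0=\sigma(\mu u_0-z)$, perform one pass of comparisons:
\[
m_j=\min\{m_{j-1},u_j\},\qquad u_j'=\max\{m_{j-1},u_j\}\qquad(1\le j\le M).
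\]
Put $g=m_0-m_M=(m_0-\min_{j\ge1}u_j)_+$. For $\theta\in[0,1]$, define
\begin{align*}
P^\theta x&=x+\sigma^2(\theta h-z-\mu u_0)_+\,(v+\mu v_0),\\
Ux&=x+\sigma g\,(v-\mu v_0)+\sum_{j=1}^M(u_j'-u_j)\,v_j,\\
T^\theta&=\tfrac12(P^\theta+U)\circ\proj_Q .
\end{align*}
For $1\le i\le M$, let $T^{\theta,i}$ be defined in the same way, with the same numerical parameters, but with all indices $j>i$ omitted from $Q$ and $U$. Finally, for $\alpha\in[0,1]$, set
\[
y^\alpha=-3\rho\,v+2\alpha L\,v_0,\qquad p=L\,v_0+\sigma h\sum_{j=1}^Mv_j .
\]

\begin{lemma}\label{lem:hard}
The following assertions hold.
\begin{enumerate}[label=(\roman*)]
\item $T^\theta$ is $\omega$-regular and takes values in $Q$. Moreover, $\|T^\theta-T^{\theta'}\|_\HH\le|\theta-\theta'|R/n$.
\item $p\in\Fix T^\theta$ and $\|y^\alpha-p\|\le\sqrt{11}\,\rho<R$. If $(\theta,\alpha)$ is $(1,0)$ or $(0,1)$, then $p=\proj_{\Fix T^\theta}(y^\alpha)$.
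\item If $i\ge1$ and $0\le u_i\le u_{i+1}\le\dots\le u_M$, then $T^\theta x=T^{\theta,i}x$.
\item If $0\le u_0\le u_1\le\dots\le u_M$ and $u_0\le L$, then $T^0x=x+(-z)_+v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The map $P^\theta$ is the projection onto a half-space, relaxed with the factor $\sigma^2(1+\mu^2)\le1$. Hence it is nonexpansive. The map
\[
\Pi(m_0,u_1,\dots,u_M)=(m_M,u_1',\dots,u_M')
\]
is nonexpansive on $\RR^{M+1}$, because it is a composition of maps that each sort two coordinates. The linear map $Kx=(m_0,u_1,\dots,u_M)$ has norm at most $1$. Thus $I-U=K^*(I-\Pi)K$ is $\frac12$-cocoercive, and $U$ is nonexpansive.

Let $x\in Q$. Neither $P^\theta$ nor $U$ decreases $z$ or any $u_j$ with $j\ge1$. The map $P^\theta$ increases $u_0$ by at most $\sigma^2\mu^2(L-u_0)$, and $U$ decreases it by at most $\sigma^2\mu^2u_0$. So both preserve $Q$, and $T^\theta$ takes values in $Q$.

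Define
\[
\Gamma(x)=\max\Big\{\theta h-\mu u_0,\ \mu u_0-\sigma^{-1}\min_{j\ge1}u_j\Big\},\qquad S^\theta=\{x\in Q:z\ge\Gamma(x)\}.
\]
Every point of $S^\theta$ is fixed by $T^\theta$. For $x\in Q$ we have $\Gamma(x)\le h$, and $T^\theta$ increases $z$ by at least $\frac{\sigma^2}2(\Gamma(x)-z)_+=\frac rh(\Gamma(x)-z)_+$. Since $\Gamma$ does not depend on $z$,
\[
d_{S^\theta}(x)\le(\Gamma(x)-z)_+\le h\min\{1,\|x-T^\theta x\|/r\}\qquad(x\in Q).
\]
Now let $x\in\HH$, $\bar x=\proj_Q(x)$ and $s=\|x-T^\theta x\|$. Since $T^\theta\bar x=T^\theta x\in Q$, both $\|x-\bar x\|$ and $\|\bar x-T^\theta\bar x\|$ are at most $s$. Applying \eqref{concave} to the modulus $s\mapsto\omega(s)-s$, we obtain
\[
d_{S^\theta}(x)\le s+h\min\{1,s/r\}\le\omega(s).
\]
Hence $\Fix T^\theta=S^\theta$, and $T^\theta$ is $\omega$-regular. Finally,
\[
\|T^\theta-T^{\theta'}\|_\HH\le\tfrac12\sigma^2h\sqrt{1+\mu^2}\,|\theta-\theta'|\le\sqrt2\,r\,|\theta-\theta'| .
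\]

(ii) We have $p\in Q$ and $\Gamma(p)=0$, so $p\in S^\theta$. Also $\|y^\alpha-p\|^2\le9\rho^2+2L^2\le11\rho^2$. By \eqref{rel},
\[
p-y^\alpha=\sigma h\sum_{j=1}^M(v_j+\sigma v-\sigma\mu v_0)+2\rho\,\big(v+(1-\alpha)\mu v_0\big).
\]
The vectors in the sum are inner normals of the constraints $u_j+\sigma z-\sigma\mu u_0\ge0$. The last vector is an inner normal of $z+\mu u_0\ge h$ when $(\theta,\alpha)=(1,0)$, and of $z\ge0$ when $(\theta,\alpha)=(0,1)$. These constraints hold on $S^\theta$ and are active at $p$. Thus $\langle p-y^\alpha,x-p\rangle\ge0$ for all $x\in S^\theta$.

(iii) The projection onto $Q$ acts coordinatewise and leaves $u_i,\dots,u_M$ unchanged. For $j>i$ we have $m_i\le u_i\le u_j$, so $m_j=m_i$ and $u_j'=u_j$.

(iv) The projection onto $Q$ only replaces $z$ by $z_+$. The resulting point lies in $S^0$, because $\sigma\mu u_0\le u_1$ gives $\Gamma\le0$.
\end{proof}

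\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The case $\Phi_N=R$ is clear. Otherwise $\Phi_N=E(\tau)<R$ for an integer $\tau\le N$, and $s:=R/\tau+\Omega(\tau)<R$. The integer $n=\lfloor R/s\rfloor$ satisfies $1\le n\le\tau$ and $\Omega(n)\le s\le R/n\le2s$. By \eqref{concave}, Proposition~\ref{prop:up} applies with $(T,y)=(T_N,y_N)$ and $\vartheta=\Theta(\tau)$. The error is at most $\sqrt2\,C_0E(\tau)$.

(ii) \emph{Step 1: the time scale.} Let $n\ge1$ be the least integer for which one of the following holds:
\[
\text{(A)}\ \ \Omega(n)\ge R/n,\qquad\text{(B)}\ \ \Theta(n)\ge\psi(n),\qquad\text{(C)}\ \ n=N .
\]
If $n=1$, then $\psi(n)\ge R$. If $n>1$, then minimality and \eqref{concave} give $E(n-1)\le(2+\sqrt2)\psi(n)$. In both cases $\Phi_N\le4\min\{R,\psi(n)\}$. By \eqref{L}, it suffices to force an expected error of at least $L/4$.

\emph{Step 2: the data.} Let $s_k=(1-(N-k)/n)_+$. Choose one case that holds, and set
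\[
(\theta_k,\alpha_k)=(s_k,0)\ \text{ in case (A)},\qquad(0,s_k)\ \text{ in case (B)},\qquad(1,0)\ \text{ in case (C)}.
\]
Let $b=\eta\sum_{j=0}^M(2j+1)v_j$. Its norm depends only on $\eta$ and $M$. Fix $\eta>0$ so small that
\[
2\eta\le L,\qquad\sqrt{11}\,\rho+\|b\|\le R,\qquad\sqrt n\,\eta+2\|b\|\le L/5 .
\]
The data are
\[
T_kx=T^{\theta_k}(x+b)-b,\qquad y_k=y^{\alpha_k}.
\]
Since $|s_k-s_l|\le\min\{1,|k-l|/n\}$, Assumption~\ref{A} follows from Lemma~\ref{lem:hard}, \eqref{concave} and \eqref{L}. Moreover $\|p_N-p\|\le2\|b\|$, by Lemma~\ref{lem:hard}(ii). All this holds for any choice of the orthonormal vectors.

\emph{Step 3: the hidden directions.} Fix a method, a unit vector $v$, and an orthonormal sequence $(e_l)$ in $v^\perp$. Consider an auxiliary run with the same seed and the anchors $y_k$, in which a query $x$ receives the answer
\[
x+(-\langle x,v\rangle)_+\,v\quad\text{in rounds }k\le N-n,\qquad T^{\theta_k,i}(x+b)-b\quad\text{in round }k=N-n+i .
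\]
In this run, the first $N-n$ queries depend on none of $v_0,\dots,v_M$. For $1\le j\le n$, the queries up to round $N-n+j$ depend only on $v_0,\dots,v_{j-1}$. The output depends only on $v_0,\dots,v_n$.

For $0\le j\le n$, let $X_j$ be the set of queries up to round $N-n+j$. For $j>n$, let $X_j$ consist of all queries and the output. Thus $X_j$ is a finite family of random vectors that is determined before $v_j$ is chosen. For every random vector $\xi$, we have $\langle\xi,e_l\rangle\to0$ pointwise, and hence in probability. We can therefore choose distinct $v_0,\dots,v_M$ successively among the $e_l$ so that the event
\[
\mathcal G=\big\{\,|\langle\xi,v_j\rangle|\le\eta\ \text{ for all }\xi\in X_j\text{ and }0\le j\le M\,\big\}
\]
has probability at least $\frac12$.

\emph{Step 4: the error.} If $|\langle\xi,v_j\rangle|\le\eta$, then $\langle\xi+b,v_j\rangle\in[2j\eta,(2j+2)\eta]$. On $\mathcal G$, every query $\xi$ of the first $N-n$ rounds thus gives a point $\xi+b$ to which Lemma~\ref{lem:hard}(iv) applies, and $\theta_k=0$ in these rounds. Likewise, Lemma~\ref{lem:hard}(iii) applies with index $i$ in round $N-n+i$. By induction on the rounds, the true and auxiliary runs coincide on $\mathcal G$. On this event $|\langle\hat x,v_j\rangle|\le\eta$ for $n<j\le2n$, so
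\[
\|\hat x-p_N\|\ge\sqrt n\,(\sigma h-\eta)-2\|b\|\ge\frac L{\sqrt2}-\frac L5\ge\frac L2 .
\]
Hence $\mathbb E\|\hat x-p_N\|\ge L/4$.
\end{proof}

\section{Comparison with a prescribed anchor}\label{sec:fail}

We return to \eqref{PVsys} with a constant $\varepsilon>0$. By strong monotonicity, any two of its solutions approach each other at the rate $e^{-\varepsilon t}$.

\begin{remark}\label{rem:classical}
The estimate \eqref{classical} is obtained as follows. Fix $t$, and let $z$ solve $z-T_tz+\varepsilon(z-y_t)=0$. Monotonicity gives $\langle y_t-z,z-p_t\rangle\ge0$. Hence $\|z-y_t\|\le R$ and, by \eqref{proj}, $\|z-p_t\|^2\le R\,\omega(R\varepsilon)$. Gronwall's inequality gives
\[
\|x(t)-z\|\le e^{-\varepsilon t}\|x(0)-z\|+\int_0^te^{-\varepsilon s}\big(\Omega(s)+\varepsilon\Theta(s)\big)\,ds,
\]
and Jensen's inequality bounds the integral by the last two terms of \eqref{classical}.
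\end{remark}

The next result shows that part of the loss in \eqref{classical} is real. A small periodic perturbation excites a weakly damped rotation, and the rotation transports the trajectory along the fixed point set.

\begin{theorem}\label{thm:fail}
Let $\HH$ be infinite-dimensional, $R=1$, $\omega(r)=5r+r^\gamma$ with $0<\gamma<1$, $\Omega\equiv\delta$ and $\Theta=0$. Let $\delta>0$ be sufficiently small, depending on $\gamma$. For every constant $\varepsilon>0$, there are a closed convex set $D$ and continuous data satisfying Assumption~\ref{A} such that every solution of \eqref{PVsys} satisfies
\[
\liminf_{t\to\infty}\|x(t)-p_t\|\ge c\,\delta^{\gamma/(2+\gamma-\gamma^2)} .
\]
In contrast, the system \eqref{newsys} with $\tau=1/\delta$ has asymptotic error at most $C\delta^{\gamma/2}$ for all continuous data satisfying Assumption~\ref{A}.
\end{theorem}

\begin{proof}
The last assertion is a case of Theorem~\ref{thm:flow}. For the first, set
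\[
a=(\delta/24)^{1/(2-\gamma)},\qquad f=3a^{1-\gamma},\qquad\varepsilon_*=a^{2/(1+\gamma)} .
\]
For small $\delta$ we have $a\le1$, $f\le\frac1{16}$ and $\varepsilon_*\le f^2$. Since $(2-\gamma)(1+\gamma)=2+\gamma-\gamma^2$, it suffices to obtain an error of at least $c\,a^{\gamma/(1+\gamma)}$.

\emph{Case 1: $\varepsilon>\varepsilon_*$.} Take $D=\HH$ and the constant data $(T^1,y^0)$ of Lemma~\ref{lem:hard}, with $n=\lceil1/\varepsilon_*\rceil$. Every solution converges to the point $x$ with $T^1x-x=\varepsilon(x-y^0)$. For $j\ge1$, its coordinates satisfy $(1+\varepsilon)u_j=\langle T^1x,v_j\rangle\ge0$, so $\proj_Q$ does not change them. The comparisons preserve the sum of the entries, and $g\le\sigma h$ on $Q$. Hence
\[
\varepsilon\sum_{j=1}^Mu_j=\frac12\sum_{j=1}^M(u_j'-u_j)=\frac g2\le\frac{\sigma h}2 .
\]
As $\varepsilon M\ge2$, the mean of $u_1,\dots,u_M$ is at most $\sigma h/4$. By \eqref{rel} and \eqref{L},
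\[
\|x-p\|\ge\tfrac34L\ge c\,n^{-\gamma/2}\ge c\,a^{\gamma/(1+\gamma)} .
\]

\emph{Case 2: $\varepsilon\le\varepsilon_*$.} Identify a three-dimensional subspace of $\HH$ with $\mathbb C\times\RR$, and put
\[
q=f^2+if,\qquad\chi=\frac{f^2(1+\varepsilon)}{f^2+\varepsilon}\in[\tfrac12,1],\qquad\lambda=\sqrt{\varepsilon/\chi}\le\sqrt2\,f,\qquad A=a/f .
\]
Note that $f\le|q|\le1.01f$. Let $D=\{(\zeta,s):|\zeta|\le A,\ |s|\le a/\lambda\}$ and $y_t=0$. For $x=(\zeta,s)$, define
\[
\zeta_0=(a+\lambda s)e^{-ift},\qquad g=q(\zeta-\zeta_0),\qquad G_tx=\big(g,\,-\lambda\operatorname{Re}(e^{ift}g)\big),
\]
and let $T_t=\proj_D\circ(I-G_t)$.

\emph{Nonexpansiveness.} The linear part of $G_t$ is $K^*qK$, where $K(\zeta,s)=\zeta-\lambda se^{-ift}$ and $\|K\|^2=1+\lambda^2$. It is $\frac12$-cocoercive, because $(1+\lambda^2)|q|^2\le2f^2=2\operatorname{Re}q$.

\emph{The error bound.} On $D$ we have $|\zeta_0|\le2a\le A/8$ and $|g|\le A/8$. The point $(\zeta_0,s)$ is fixed by $T_t$. In particular, $\|p_t\|\le a\le R$. Write $r=\|x-T_tx\|$. If $|\zeta-g|\le A$, then $r\ge|g|\ge f|\zeta-\zeta_0|$. Otherwise $|\zeta|\ge\frac78A$, and the first component of $T_tx$ lies on the line $\RR(\zeta-g)$. Then
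\[
r\ge\frac{|\operatorname{Im}(\bar\zeta g)|}{|\zeta-g|}\ge\frac{|\zeta|\,(f|\zeta|-|q||\zeta_0|)}{\frac98A}\ge\frac{fA}2\ge\frac f3\,|\zeta-\zeta_0| .
\]
In both cases,
\[
d_{S_t}(x)\le|\zeta-\zeta_0|\le\frac3f\min\{r,a\}=a^{\gamma-1}\min\{r,a\}\le r^\gamma .
\]

\emph{The variation in time.} The part of $G_tx$ that depends on $t$ is $\big(-q\zeta_0,\,-\lambda\operatorname{Re}(e^{ift}q\zeta)\big)$. Its norm is at most $|q|(2a+\lambda A)\le4fa$. Hence $\|T_t-T_{t'}\|_D\le8fa=\delta$, and Assumption~\ref{A} holds.

\emph{A periodic solution.} Let $x(t)=(\zeta(t),s)$ with
\[
s=-\frac a{2\lambda},\qquad\zeta(t)=\frac{q\,a}{2(f^2+\varepsilon)}\,e^{-ift}.
\]
Along this curve, $g=(if-\varepsilon)\zeta$ and $-\lambda\operatorname{Re}(e^{ift}g)=\lambda\chi a/2=-\varepsilon s$. Thus $G_tx=-\dot x-\varepsilon x$. Since $|\zeta|\le0.51A$, both $x$ and $x-G_tx=((1+\varepsilon-if)\zeta,(1+\varepsilon)s)$ lie in $D$. So $x$ solves \eqref{PVsys}, and every other solution approaches it. Finally,
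\[
\|x(t)-p_t\|\ge\frac a{2\lambda}-a\ge\frac a{4\lambda}\ge\frac{a}{6\sqrt{\varepsilon_*}}=\frac16\,a^{\gamma/(1+\gamma)} .\qedhere
\]
\end{proof}

\section{Applications}\label{sec:app}

We first show that the variation of the data need not be known. We then apply Theorem~\ref{thm:flow} to the projected gradient dynamics of Antipin \cite{Antipin}.

\begin{theorem}\label{thm:adapt}
For every $N$, there is a deterministic method that depends only on $N$, $R$ and $\omega$ and has the following property. Let $T,T_1,\dots,T_N$ be $\omega$-regular, let $y,y_1,\dots,y_N\in D$, and suppose that $p=\proj_{\Fix T}(y)$ satisfies $\|y-p\|\le R$. Let $\delta_n$ and $\vartheta_n$ be the maxima of $\|T_k-T\|_D$ and $\|y_k-y\|$ over the last $n$ rounds. Then
\[
\|\hat x-p\|\le C\min_{1\le n\le N}\Big(\sqrt{R\,\omega(R/n+\delta_n)}+\vartheta_n\Big).
\]
\end{theorem}

\begin{proof}
Put $N_j=2^{j+1}-1$, and let $J$ be the largest index with $N_J\le N$. Split the last $N_J$ rounds into consecutive blocks of lengths $2^J,\dots,2,1$. On the block of length $2^j$, run \eqref{scheme} with $n=2^j$, and let $\xi_j$ be the first component of the result. Thus $\xi_0=y_N$. Following Lepskii \cite{Lepskii}, return $\xi_j$ for the largest $j$ such that
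\[
\|\xi_j-\xi_i\|\le4C_0\,\psi(2^i)\qquad\text{for all }i\le j .
\]

Call $j\le J$ \emph{good} if $\delta_{N_j}\le R/2^j$ and $\vartheta_{N_j}\le\psi(2^j)$. The good indices form an initial segment. For each of them, Proposition~\ref{prop:up} gives $\|\xi_j-p\|\le2C_0\psi(2^j)$. Let $B_n$ denote the expression under the minimum.

If no index is good, then $\delta_1>R$ or $\vartheta_1>\psi(1)$, so $B_n\ge\max\{\psi(1),\vartheta_1\}$ for all $n$. The claim follows from $\|\hat x-p\|\le4C_0\psi(1)+\vartheta_1+R$ and $R\le\psi(1)$.

Otherwise, let $j$ be the last good index. It passes the test, so $\|\hat x-p\|\le6C_0\psi(2^j)$. If $n<N_{j+1}$, then $\psi(2^j)\le2\psi(n)\le2B_n$. If $N_{j+1}\le n\le N$, then $j+1\le J$ is not good. Hence $\delta_n>R/2^{j+1}$ or $\vartheta_n>\psi(2^{j+1})$, and $\psi(2^j)\le\sqrt2\,B_n$.
\end{proof}

For convergent data, a common error bound and uniform convergence can therefore replace the condition of \cite{PV} that the perturbation be $o(\varepsilon)$.

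\begin{corollary}
There is a deterministic method, depending only on $R$ and $\omega$ and using one evaluation per round, with the following property. Let $T,T_1,T_2,\dots$ be $\omega$-regular with $\|T_k-T\|_D\to0$. Let $y_k\to y$ in $D$, with $d_{\Fix T}(y)\le R$. Then the outputs $\hat x_k$ converge strongly to $p=\proj_{\Fix T}(y)$, and for $k\ge2$,
\[
\|\hat x_k-p\|\le C\sqrt{R\,\omega\Big(\frac Rk+\sup_{l\ge k/4}\|T_l-T\|_D\Big)}+C\sup_{l\ge k/4}\|y_l-y\| .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:adapt} to the rounds $2^i+1,\dots,2^{i+1}$, for each $i\ge0$. Use its output as $\hat x_k$ for $2^{i+1}\le k<2^{i+2}$, and take $n=2^i>k/4$ in the estimate.
\end{proof}

\begin{corollary}
Let $D$ have diameter at most $R$, let $y\in D$, and let $C_t\subset D$ be nonempty, closed and convex. Let $\varphi_t$ be convex with a $1$-Lipschitz gradient on an open convex set containing $D$, and suppose that $\|\nabla\varphi_t\|\le R$ on $D$. Assume that $T_t=\proj_{C_t}\circ(I-\nabla\varphi_t)$ satisfies the error bound with modulus $\omega$ and that, for some $0<\nu\le R$,
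\[
\Haus(C_t,C_s)\le\nu|t-s|,\qquad\|\nabla\varphi_t-\nabla\varphi_s\|_D\le\nu|t-s| ,
\]
where $\Haus$ is the Hausdorff distance. Then the system \eqref{newsys} with $y_t=y$ and $\tau=\frac13(R/\nu)^{1/3}$ satisfies
\[
\limsup_{t\to\infty}\big\|x(t)-\proj_{\operatorname{argmin}_{C_t}\varphi_t}(y)\big\|\le C\sqrt{R\,\omega(R^{2/3}\nu^{1/3})} .
\]
\end{corollary}

\begin{proof}
By the Baillon--Haddad theorem on open convex sets \cite{PV2}, $\nabla\varphi_t$ is $1$-cocoercive. Hence $T_t$ is nonexpansive, and $\Fix T_t=\operatorname{argmin}_{C_t}\varphi_t\neq\emptyset$. Moreau's inequality \cite{Moreau} states that
\[
\|\proj_{C_t}(z)-\proj_{C_s}(z)\|^2\le2\big(d_{C_t}(z)+d_{C_s}(z)\big)\Haus(C_t,C_s).
\]
It gives Assumption~\ref{A} with $\Omega(s)=\nu s+\sqrt{8R\nu s}$ and $\Theta=0$. The chosen $\tau$ satisfies $\Omega(\tau)\le R/\tau$, and Theorem~\ref{thm:flow} applies.
\end{proof}

\begin{remark}
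A common error bound holds automatically for constrained least squares. Let $D\subset\RR^m$ be a polyhedron, let $\|A\|\le1$, and set $T_tx=\proj_D(x-A^*(Ax-b_t))$. Then $S_t=\{x\in D:Ax=\proj_{AD}(b_t)\}$. By Hoffman's theorem \cite{Hoffman}, there is a constant $H$, independent of $b_t$, with $d_{S_t}(x)\le H\|A(x-s)\|$ for all $x\in D$ and $s\in S_t$. For $x^+=T_tx$ and $s=\proj_{S_t}(x^+)$, monotonicity of the normal cone gives
\[
\|A(x^+-s)\|^2\le\langle(I-A^*A)(x-x^+),x^+-s\rangle\le\|x-x^+\|\,d_{S_t}(x^+).
\]
Hence $d_{S_t}(x)\le(1+H^2)\|x-T_tx\|$. Moreover, $\|T_t-T_s\|_D\le\|b_t-b_s\|$.
\end{remark}

\section{Conclusions and final remarks}

Under a common error bound, the function \eqref{E} gives the best worst-case accuracy with which the nearest fixed point can be tracked in infinite dimension. Neither the errors $\|T_t-T_s\|_D$ nor the reference points need to vanish or converge, and the former need not be amplified by $1/\varepsilon$. One additional variable is enough to attain this accuracy without leaving the domain.

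The lower bound concerns the full class of nonexpansive operators, and its hard data depend on the method and on the horizon. Smaller classes, such as the projected gradient maps of Section~\ref{sec:app}, may admit better rates. Our methods also use the error bound $\omega$. It remains open whether the same accuracy can be reached without knowing $\omega$, and for exactly which pairs $(\omega,\Omega)$ the system \eqref{PVsys} is already optimal.

\end{document}
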